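# RANDOM-WALK TRAPS AND THE NUMBER OF POLICY UPDATES IN SINGLE-TRAJECTORY TABULAR REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy mirror descent learns a tabular discounted MDP from one trajectory with a number of policy updates that barely depends on the number of states $S$. Its known sample bounds, however, can be exponential in the mixing time of the optimal policy. We show that an exponential cost is the price of updating so rarely, and we identify what sets this price on each MDP. Let $P_{\rm u}$ be the chain of the uniformly random policy, and let $N(R)$ count the singular values of $I-P_{\rm u}$ below $1/R$. Suppose every state can be reached from every other within $\ell$ steps with probability $p$. Then $\ell N(R)+2$ rollouts, each under a fixed controller with logarithmic memory, find an $\varepsilon$-optimal policy. They use $R\cdot\mathrm{poly}(S,A,\ell,1/p)$ samples plus a polynomial estimation term, up to logarithms. Conversely, if all gaps exceed $3\varepsilon$, then fewer than $N(R)/2$ rollouts require $R/\mathrm{poly}(S)$ samples. The converse holds on the MDP itself for learners that act uniformly at unvisited states. For arbitrary learners with bounded-memory controllers, it holds on polynomially larger copies of the MDP with relabeled actions. In the worst case, $K$ rollouts under stationary policies need $A^{\Omega(\min\{\ell,S/K\})}/\mathrm{poly}(S,A)$ samples, even with deterministic costs and an irreducible optimal policy that mixes in $\ell$ steps. Controllers with logarithmic memory match this exponent up to a logarithmic factor.

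## 1 INTRODUCTION

Policy optimization alternates between running a fixed policy and updating it. Ju & Lan (2025) showed that stochastic policy mirror descent (SPMD) can do this along a single trajectory, under assumptions on the optimal policy alone. Anonymous (2026) refined their exploration cost to a certified hitting cost $H_\theta(s)$, paid only while the state $s$ is unresolved. In both works the number of rollouts depends on $S$ only logarithmically. In both, the number of samples can be exponential in the length of the paths that the optimal policy follows. Anonymous (2026) asks when this exponential factor can be removed.

Two known facts suggest that it is an artifact. Algorithms that replan frequently need only polynomially many samples (Kearns & Singh, 2002; Tarbouriech et al., 2021). With resets, a number of updates proportional to the horizon is enough (Huang et al., 2022; Zhang et al., 2022). On a single trajectory, however, these two advantages cannot be combined.

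Consider a hub that leads at random into one of 1000 combination locks, each with 200 states and two actions. A wrong action sends the agent to the start of its current lock. The optimal policy is irreducible and mixes in 400 steps, and a learner that updates after every mistake needs fewer than $10^8$ steps on average. A fixed policy, in contrast, spends its whole rollout in the first unsolved lock it meets. With 1000 rollouts under stationary policies, every algorithm needs more than $10^{23}$ steps (Theorem 4.2).

Each lock is a *trap*: a region that random play enters and does not leave. We show that traps control the number of updates on every communicating MDP, and that the spectrum of the random walk counts them.

**Four difficulties.** *(i) Traps are not given.* A general chain is not reversible, and its traps have no sharp boundaries. *(ii) A trap can be approached gradually.* A learner may gain control of its slopes over many rollouts and hope never to fall in. *(iii) Play at new states need not be uniform.* It may be correlated over time or driven by a memory. *(iv) There is no fixed base.* An algorithm does not know the traps and cannot choose where it will be caught.

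**Contributions.** The central object is the *trap time* $h_k$, the time that random play needs to reach the best set of $k$ states. Up to powers of $S$, it is the inverse of the $k$-th smallest nonzero singular value of $I-P_{\rm u}$ (Proposition 3.2).

We handle (i) by choosing trap centers that maximize a determinant, and (ii) by a potential argument on the closest approach to each center. Copies of each state with permuted action labels remove (iii). For (iv), we charge each rollout to whichever trap holds it. The results are as follows.

- **Theorem 3.3.** On every $(\ell,p)$-reachable MDP, $\ell k+2$ rollouts suffice, with exploration cost $1+h_k$ times a polynomial. This cost is added to the $\varepsilon^{-2}$ term rather than multiplying it.
- **Theorem 3.5.** On every communicating MDP with gaps above $3\varepsilon$, $K$ rollouts require $\Omega(h_{2K}/(SK^4))$ samples. This holds on the MDP for learners that act uniformly at unvisited states, and on its lifts for all learners with bounded-memory controllers.
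- **Section 4.** With logarithmic-memory controllers, the worst-case cost of $K$ rollouts is exponential in $\min\{\ell,S/K\}$, up to a logarithmic factor in the exponent. The hard instances satisfy the assumptions of Ju & Lan (2025) and Anonymous (2026).

**Scope.** On a given MDP, the two bounds match up to a factor $O(\ell)$ in rollouts and polynomial factors in samples. The factor $\ell$ is necessary on some instances, up to logarithms. The polynomials are large, so the results separate polynomial from exponential cost and do not give sharp polynomial rates. The upper bounds take $\ell$, $p$ and a bound on $h_k$ as inputs, and use goal-conditioned policies with a timer. The lower bounds allow such policies, as well as stationary ones.

## 2 RELATED WORK AND PRELIMINARIES

**Learning from one trajectory.** Table 1 compares our result with the work on auto-exploration. Polynomial bounds for communicating MDPs are known when the policy may change often (Jaksch et al., 2010; Tarbouriech et al., 2021; Wang, 2026).

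Table 1: Rollouts and exploration cost, for fixed $\gamma$ and $A$.

| | Ju & Lan (2025) | Anonymous (2026) | This paper |
|---|---|---|---|
| Rollouts | $\widetilde O(\varepsilon^{-2})$ | $\widetilde O(\varepsilon^{-2})$ | $\ell k+2$, for any $k$ |
| Possibly exponential factor | Global constant | $H_\theta$ at the hardest unresolved state | $h_k\le\min_s H_\theta(s)$ |
| Lower bound | None | One family | Every MDP with gaps above $3\varepsilon$, in the sense of Theorem 3.5 |

**Limited adaptivity.** In episodic problems of horizon $H$, polynomial exploration takes about $H$ rounds, up to logarithms (Huang et al., 2022; Qiao et al., 2022; Zhang et al., 2022). With $K<H$ rounds the cost is exponential in $H/K$ (Barnea et al., 2026). Johnson et al. (2024) prove an $\Omega(\log\log d)$ bound on rounds under $d$-dimensional linear function approximation. All these models allow restarts within a round. We know of no earlier bounds, matching or instance-wise, for the trade-off between rounds and samples on a single trajectory.

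**Spectra and borrowed ideas.** Liu & Brunskill (2018) bound the cost of purely random exploration through a Laplacian eigenvalue and the stationary distribution. Small eigenvalues correspond to metastable states in reversible chains (Bovier et al., 2002), and Avena & Gaudillière (2018) relate the spectrum to hitting times of well-spread sets. Proposition 3.2 is in this spirit. Its proof uses the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001).

Our algorithm combines the known states of Kearns & Singh (2002) with the layer-by-layer exploration of the episodic papers above. Combination locks go back to Whitehead (1991). Copying states to defeat a learner is familiar from rich-observation lower bounds (Krishnamurthy et al., 2016).

**MDP.** An MDP $M=(\mathcal S,\mathcal A,P,c,\gamma)$ has $S\ge2$ states and $A\ge2$ actions. Playing $(s,a)$ yields a cost in $[0,1]$ with mean $c(s,a)$ and, independently, a next state drawn from $P(\cdot|s,a)$. Both laws are fixed. A stationary policy is *$\varepsilon$-optimal* if $V^\pi(s)-V^*(s)\le\varepsilon$ for all $s$.

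Let $a^*(s)$ be an optimal action, and let $\Delta(s):=\min_{a\ne a^*(s)}Q^*(s,a)-V^*(s)$ be the gap. Since $Q^\pi\ge Q^*$,
$$V^\pi(s)-V^*(s)\ \ge\ \Delta(s)\,\big(1-\pi(a^*(s)|s)\big).\tag{1}$$

**Assumption 2.1 ($(\ell,p)$-reachability).** There are an integer $\ell\ge1$ and $p\in(0,1]$ such that, for all states $x,y$, some policy started at $x$ visits $y$ within $\ell$ steps with probability at least $p$.

Such a pair exists exactly when $M$ is communicating. Diameter $D$ gives $(\lceil2D\rceil,\frac12)$ by Markov's inequality. An irreducible optimal chain that is within $\nu^*_{\min}/2$ of stationarity after $\bar b$ steps gives $(\bar b,\nu^*_{\min}/2)$.

**Rollouts and learners.** An *$m$-bit controller* has a memory $z_t\in\{0,1\}^m$. At step $t$ it draws $a_t\sim\pi_t(\cdot|z_t,s_t)$. It then draws $z_{t+1}$ from a law that depends on $t$, $z_t$, $s_t$, $a_t$ and the observed cost. Stationary policies have $m=0$.

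A *$(K,T)$-learner* performs at most $K$ rollouts, of total length at most $T$, along one trajectory from a given state. Before each rollout it chooses a controller, using all past data. It may end the rollout by any rule based on the observed history. Finally it outputs a stationary policy, and it *succeeds* if that policy is $\varepsilon$-optimal. Our lower bounds also allow each rollout to start at any previously visited state.

A learner is *neutral* if it acts uniformly at every state not visited before the current rollout, and its output is uniform at every state never visited. Tabular mirror descent from the uniform policy is neutral whenever its critic treats the actions of an unvisited state equally.

The notation $\widetilde O$ hides logarithms of $S$, $A$, $1/\varepsilon$, $1/\delta$ and $1/(1-\gamma)$.

## 3 MAIN RESULTS

### 3.1 TRAP TIMES AND SLOW MODES

Let $P_{\rm u}(x,y):=A^{-1}\sum_aP(y|x,a)$ be the *uniform walk*. It is irreducible under Assumption 2.1. For a set $B$ of states, let $\tau_B:=\min\{t\ge0:s_t\in B\}$.

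**Definition 3.1 (Trap times).** For $k\ge1$, let
$$h_k:=\min_{1\le|B|\le k}\ \max_{x}\ \mathbb E^{\rm u}_x[\tau_B].$$
Let $0=\sigma_0\le\sigma_1\le\dots\le\sigma_{S-1}$ be the singular values of $I-P_{\rm u}$. For $R\ge1$, let $N(R):=|\{i:\sigma_i<1/R\}|$.

Note that $h_k=0$ for $k\ge S$, and that $N(R)\ge1$.

**Proposition 3.2.** *For $1\le k<S$,*
$$\frac1{\sqrt S\,\sigma_k}\ \le\ h_k\ \le\ \frac{2S^{3/2}}{\sigma_k}.$$

### 3.2 UPPER BOUND

The algorithm has an integer lookahead $j\in[1,\ell+1]$, an integer drift length $d\ge1$, and a number $n_{\rm cyc}$ of cycles per rollout. Put
$$\kappa:=\frac p{8S(\ell+1)},\qquad \beta:=\frac{\kappa^2}{2SA^j},\qquad n_0:=\Big\lceil\frac{8\ell^2}{\kappa^2}\Big(S+\ln\frac{4SA}\delta\Big)\Big\rceil,\qquad n_1:=\Big\lceil\frac{2n_0}\beta\Big\rceil .$$
Let $n_2=\widetilde O((1-\gamma)^{-3}\varepsilon^{-2})$ be as in Appendix C. A state is *known* once each of its actions has been played $n_0$ times. The estimate $\hat P$ uses the first $n_0$ successors of each pair.

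**Algorithm 1 (Go, then drift).** For rollouts $i=1,\dots,K$:

1. Let $\mathcal K$ be the set of known states. For each $y$, compute a policy $\hat\pi_y$ by backward induction. Under $\hat P$ and from every start, it maximizes the probability of visiting $y$ within $\ell$ steps with all earlier states in $\mathcal K$. Outside $\mathcal K$ it acts uniformly.
2. Repeat the following *cycle* $n_{\rm cyc}$ times.
   - *Go.* Draw $y$ uniformly from $\mathcal S$. Follow $\hat\pi_y$ until $y$ is reached or $\ell$ steps have passed.
   - *Drift.* Draw $U$ uniformly from $\{j,\dots,j+2d-1\}$ and play $U$ uniformly random actions.

In the last rollout, use $j=d=1$ and $\lceil4SAn_2/p\rceil$ cycles. Return the output of a plug-in planner on the first $n_2$ samples of each pair. If some of these samples are missing, return the uniform policy.

The algorithm is neutral. Each rollout is run by a controller with $O(\log(S\ell d))$ bits, which store the target, the phase and a counter.

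**Theorem 3.3 (Upper bound).** *Let $M$ be $(\ell,p)$-reachable, and let $\varepsilon,\delta\in(0,1)$, $1\le k\le S$ and $d\ge2h_k$. Run Algorithm 1 with*
$$K=k\lfloor\ell/j\rfloor+2\qquad\text{and}\qquad n_{\rm cyc}=8S^2n_1+1 .$$
*It succeeds with probability at least $1-\delta$, and it uses at most*
$$\underbrace{\widetilde O\big(KS^8\ell^6p^{-4}\cdot A^j(\ell+d)\big)}_{\text{exploration}}\ +\ T_{\rm est}\ \text{ samples},\qquad T_{\rm est}=\widetilde O\Big(\frac{SA\,\ell}{p\,(1-\gamma)^3\varepsilon^2}\Big).$$

**Interpretation.** Take $j=k=1$. The uniform policy is certified in the sense of Anonymous (2026), so their Proposition 3.2 gives $h_1\le\min_sH_\theta(s)$. Their exploration term is at least of order $\max_sH_\theta(s)$ for fixed $\gamma$. Thus $\ell+2$ rollouts replace the hardest state by the easiest one, at a polynomial price.

The gain can be exponential. In a single cyclic lock of length $L$, we have $h_1\le2$, while $\max_sH_\theta(s)\ge A^{L-1}$. If some action resets the state, then $h_1\le A$, and we recover the episodic count of about one rollout per step of depth.

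### 3.3 LOWER BOUND ON EVERY MDP

A learner built for one MDP needs no samples. A lower bound must therefore restrict the learner or leave something unknown. We prove one of each kind.

**Definition 3.4 (Lift).** A *$W$-fold lift* of $M$ has state space $\mathcal S\times\{1,\dots,W\}$ and a permutation $\phi_{x,w}$ of $\mathcal A$ at each state. Action $a$ at $(x,w)$ draws its cost and the next first coordinate as the pair $(x,\phi_{x,w}(a))$ does in $M$. The next second coordinate is uniform and independent. The initial state is $(s_0,1)$.

A lift has the same optimal values and gaps as $M$. It is $(\ell+1,p/W)$-reachable: take one step, then steer to the desired first coordinate.

The uniform walk of a lift is $P_{\rm u}\otimes J$, where $J$ is the orthogonal projection onto constants. Hence its Laplacian is orthogonally similar to $(I-P_{\rm u})\oplus I$. In particular, *every lift has the same function $N(R)$ as $M$*.

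**Theorem 3.5 (Lower bound).** *Let $M$ be communicating, with $\Delta(s)>3\varepsilon$ for all $s$. Let $K,T\ge1$ satisfy*
$$T\ \le\ \frac{h_{2K}}{10^6\,SK^4}.\tag{2}$$

*(a) Every neutral $(K,T)$-learner, with any amount of memory, succeeds on $M$ with probability at most $1/2$.*

*(b) Let $W\ge18(SAK)^2\ln(40\cdot2^mSAKT)$. Every $(K,T)$-learner with $m$-bit controllers succeeds with probability at most $3/5$ on some $W$-fold lift of $M$. This holds even if it knows $M$ and $W$.*

The gap condition does not restrict the dynamics. Assigning cost 0 to one action per state and cost 1 to the others makes every gap equal to 1.

### 3.4 THE SPECTRAL TRADE-OFF

**Corollary 3.6.** *Let $M$ be $(\ell,p)$-reachable and let $R\ge1$.*

*(a) With probability $1-\delta$, $\ell N(R)+2$ rollouts and $\widetilde O(R\cdot\mathrm{poly}(S,A,\ell,1/p))+T_{\rm est}$ samples suffice on $M$. The same holds on every $W$-fold lift, with $(S,\ell,p)$ replaced by $(SW,\ell+1,p/W)$.*

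*(b) If all gaps exceed $3\varepsilon$ and $K<N(R)/2$, then both conclusions of Theorem 3.5 hold for every $T\le R/(10^6S^{11/2})$.*

*Proof.* For (a), take $j=1$ and $k=N(R)$. Either $k=S$ or $\sigma_k\ge1/R$, so $h_k\le2S^{3/2}R$ by Proposition 3.2. Apply Theorem 3.3, to $M$ or to the lift.

For (b), $2K\le N(R)-1$ gives $\sigma_{2K}<1/R$. Hence $h_{2K}>R/\sqrt S$, and (2) follows from $K\le S$. □

On a lift, Algorithm 1 uses $O(\log(SW\ell R))$ bits. A width $W$ polynomial in $S$, $A$ and $\log(\ell R)$ therefore makes the lower bound cover controllers of this size. So the two halves of the corollary concern the same learners and the same instances.

## 4 SHARPNESS IN THE WORST CASE

### 4.1 A FLOWER OF LOCKS

**Example 4.1.** Fix $k\ge1$ and $L\ge2$. There is a hub $o$, which is the initial state, and there are $k$ locks of $L$ states each. Thus $S=kL+1$.

At the hub every action costs 0. The chain stays there with probability $1-1/(2L)$, and otherwise moves to the first state of a uniformly random lock.

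Each lock state has one *right* action. It costs 0 and moves to the next state of the lock, or to the hub from the last state. Every other action costs 1 and returns to the first state of the same lock.

Here $V^*=0$, and the gaps in the locks equal 1. The optimal chain is irreducible, with stationary mass $2/3$ at the hub and $1/(3kL)$ at every other state.

From any start, the optimal chain is at the hub at time $L$ with probability at least $(1-\frac1{2L})^L\ge\frac12$. Its distance from stationarity at time $t$ is therefore at most $2^{-\lfloor t/L\rfloor}$. So the assumptions of Ju & Lan (2025) and Anonymous (2026) hold, with mixing time at most $2L$.

The MDP is $(2L,\frac1{2S})$-reachable. Taking the first states of the locks as $B$ gives $h_k\le2L+2$.

**Theorem 4.2 (Few rollouts force exponential cost).** *Let $\varepsilon<1/2$, and let $j\ge1$ be an integer with*
$$j\le\min\Big\{\frac L2,\ \frac{S-1}{2K}\Big\}.$$
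*Suppose a $(K,T)$-learner with $m$-bit controllers succeeds with probability at least $2/3$ for every choice of right actions. Then*
$$T\ \ge\ \frac{A^j}{3Kk\,2^m}.$$

In particular, $K\le k$ rollouts under stationary policies cost at least $A^{\lfloor L/2\rfloor}/(3k^2)$ samples. At fixed $\gamma$, $A$ and $\varepsilon$, SPMD uses polylogarithmically many rollouts. No choice of mirror map, stepsize, critic, bonus or stopping rule can remove its exponential factor while keeping that count.

Theorem 3.3 is sharp on this family. It reaches cost $A^j\,\mathrm{poly}(S)+T_{\rm est}$ with at most $2S/j+2$ rollouts, while $(S-1)/(2j)$ rollouts require $A^j/\mathrm{poly}(S)$ samples. So its factor $\ell/j$ cannot be dropped.

### 4.2 A MATCHING UPPER BOUND

**Theorem 4.3.** *On every $(\ell,p)$-reachable MDP and for every $K\ge2$, a choice of parameters in Algorithm 1 succeeds with probability at least $1-\delta$. It uses at most $K$ rollouts, controllers with $O(\log(S\ell))$ bits, and*
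$$\widetilde O\Big(\mathrm{poly}(S,A,\ell,1/p)\cdot\min\big\{A^{\ell},\ (SA\ell/p)^{O(S/K)}\big\}\Big)+T_{\rm est}\ \text{ samples}.$$

To combine the two theorems, fix $\gamma$ and $\varepsilon<1/2$, and let $S=kL+1$ and $\ell=2L$. Allow controllers with $C\log(S\ell)$ bits, for a large constant $C$. Let $T_K^*$ be the least budget with which $K\ge2$ rollouts succeed, with probability $2/3$, on all $(\ell,\frac1{2S})$-reachable MDPs with $S$ states. With $\mu:=\min\{\ell,S/K\}$,
$$\tfrac14\,\mu\log A-O(\log SA)\ \le\ \log T_K^*\ \le\ O\big((1+\mu)\log SA\big).$$

## 5 PROOF SKETCH

### 5.1 MOST TRAPS END A ROLLOUT

A maximal determinant selects $2K+1$ centers that the uniform walk rarely travels between. Let $g_b(x)$ be the probability that the walk from $x$ meets another center before $b$. The basins $\{g_b<\frac12\}$ are disjoint, so at most $K$ of them contain the end of a rollout.

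The learner must nevertheless visit every center. It has control only where it has been before. Below the smallest value of $g_b$ seen in earlier rollouts, $g_b$ is almost a martingale. A rollout that lowers this value by a factor $e^{-y}$ therefore climbs back with probability at most about $e^{-y}$.

Integrating over $y$ bounds the progress of a rollout by $\ln(K+1)$ times its risk of being caught, plus $2/K$. These risks add up to at most one. So the learner is unlikely to reach $b$ without ending a rollout in its basin.

### 5.2 EVERY ROLLOUT ADVANCES FROM SOME TRAP

There are $k$ *anchor* states at which a drift phase often ends. In each rollout, some anchor launches many cycles. The region that is known around this anchor then grows by $j$ steps of depth. Depth is never lost, and depth $\ell+1$ at any one anchor makes every state known. The algorithm never needs to identify an anchor or return to one.

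## 6 DISCUSSION

Without resets, the number of rollouts needed for efficient exploration lies between $N(R)/2$ and $\ell N(R)+2$, at matching scales $R$ and in the sense of Corollary 3.6. The mixing of the optimal policy controls only the factor $\ell$. The other factor belongs to the random walk, and it can be nearly as large as $S$.

Several points are not settled here. We do not know whether stationary policies alone attain Theorem 3.3. An instance-wise replacement for the factor $\ell$ is missing. The polynomial factors, and the logarithmic gap in the exponent of Section 4.2, are not optimized. All results are tabular.

## REFERENCES

Anonymous. Instance-dependent auto-exploration for tabular online discounted reinforcement learning. Submitted to ICLR 2027, 2026.

L. Avena and A. Gaudillière. Two applications of random spanning forests. *Journal of Theoretical Probability*, 2018.

I. Barnea, O. Levy, and Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.

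A. Bovier, M. Eckhoff, V. Gayrard, and M. Klein. Metastability and low lying spectra in reversible Markov chains. *Communications in Mathematical Physics*, 2002.

S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 2001.

J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, and T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*, 2022.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

E. Johnson, C. Pike-Burke, and P. Rebeschini. Sample-efficiency in multi-batch reinforcement learning: The need for dimension-dependent adaptivity. *ICLR*, 2024.

C. Ju and G. Lan. Auto-exploration for online reinforcement learning. arXiv:2512.06244, 2025.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

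A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 2024.

Y. Liu and E. Brunskill. When simple exploration is sample efficient. *EWRL*, 2018.

D. Qiao, M. Yin, M. Min, and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.

J. Tarbouriech, M. Pirotta, M. Valko, and A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*, 2021.

T. Wang. Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486, 2026.

S. Whitehead. A complexity analysis of cooperative mechanisms in reinforcement learning. *AAAI*, 1991.

Z. Zhang, Y. Jiang, Y. Zhou, and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.

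## APPENDIX

**Guide.** Appendix A constructs the trap centers and proves Proposition 3.2. Appendix B proves Theorem 3.5. Appendices C and D prove Theorems 3.3 and 4.3, and Appendix E proves Theorem 4.2. Apart from textbook facts, the only external result used is the planner stated at the end of Appendix C.

## A TRAP CENTERS (PROPOSITION 3.2)

Write $\mathcal L:=I-P_{\rm u}$. For nonempty $B$, let $\mathcal L_B$ be its principal submatrix on $\mathcal S\setminus B$. Let $w(B):=\det\mathcal L_B>0$, with $w(\mathcal S):=1$. The entry $G_B(x,y)$ of $G_B:=\mathcal L_B^{-1}$ is the expected number of visits to $y$ before $\tau_B$, starting from $x$.

**Lemma A.1.** *For $1\le k<S$ there is a set $B$ of $k+1$ states with the following property. For each $b\in B$, the probability $q_b$ that the uniform walk from $b$ reaches $B\setminus\{b\}$ before returning to $b$ is at most $S/h_k$.*

*Proof.* Choose $B$ to maximize $w$ among sets of size $k+1$. Fix $b\in B$ and put $B':=B\setminus\{b\}$. By Cramer's rule, every $y\notin B'$ satisfies
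$$G_{B'}(y,y)=\frac{w(B'\cup\{y\})}{w(B')}\le\frac{w(B)}{w(B')}=G_{B'}(b,b)=\frac1{q_b}.$$
Also $G_{B'}(x,y)\le G_{B'}(y,y)$. Since $|B'|=k$,
$$h_k\le\max_x\sum_yG_{B'}(x,y)\le S/q_b.\qquad\square$$

For $b\in B$, let $g_b(x)$ be the probability that the first state of $B$ visited from $x$ is not $b$. Then
$$g_b(b)=0,\qquad g_b=1\text{ on }B\setminus\{b\},\qquad P_{\rm u}g_b=g_b\text{ off }B,\qquad(P_{\rm u}g_b)(b)=q_b .$$
The *basins* $\{g_b<\frac12\}$ are disjoint, because $\sum_b(1-g_b)=1$.

*Proof of Proposition 3.2.* Let $B_0$ attain $h_k$. The functions that vanish on $B_0$ form a space of dimension at least $S-k$. Each of them satisfies $f=G_{B_0}\mathcal Lf$ off $B_0$, so
$$\|f\|_2\le\sqrt S\,\|f\|_\infty\le\sqrt S\,h_k\|\mathcal Lf\|_2 .$$
The Courant–Fischer theorem gives $\sigma_k\ge1/(\sqrt S\,h_k)$.

Now take $B$ from Lemma A.1. The functions that are harmonic off $B$ form a space of dimension $k+1$. For such an $f$, we have $\mathcal Lf=0$ off $B$. At $b\in B$, the value $\mathcal Lf(b)$ is $f(b)$ minus the expected value of $f$ at the next visit to $B$. Hence $|\mathcal Lf(b)|\le2q_b\|f\|_\infty$.

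It follows that $\|\mathcal Lf\|_2\le2S^{3/2}\|f\|_2/h_k$. Courant–Fischer gives $\sigma_k\le2S^{3/2}/h_k$. □

## B PROOF OF THEOREM 3.5

Since $T\ge1$, condition (2) forces $2K<S$. Fix the set $B$ of $2K+1$ centers from Lemma A.1, and put
$$\xi:=\frac1{6SK},\qquad\Lambda:=8+3\ln(K+1),\qquad\eta:=\tfrac12e^{-\Lambda}.$$
We have $K(K+1)^3\le8K^4$ and $64e^8<10^6$. Therefore (2) gives
$$2q_bT\le\frac{\eta}{2K}\qquad\text{for all }b\in B.\tag{3}$$

**Tame processes.** Consider $K$ consecutive rollouts on $\mathcal S$, some possibly empty. A state is *old* in a rollout if it is the initial state or was visited in an earlier rollout. We call the process *tame* if, given the history before it, each rollout has the following form.

- It is the prefix $x_0,\dots,x_\zeta$ of a path $x_0,\dots,x_T$ adapted to a filtration $(\mathcal G_t)$, and $x_0$ is old.
- The cut time satisfies $\{\zeta\ge t\}\in\mathcal G_t$ for all $t$.
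- Whenever $x_t$ is not old, the law of $x_{t+1}$ given $\mathcal G_t$ lies entrywise between $(1-\xi)P_{\rm u}(x_t,\cdot)$ and $(1+\xi)P_{\rm u}(x_t,\cdot)$.

Nothing is assumed about moves from old states. In the next two lemmas, fix $b\in B$ and write $g:=g_b$.

**Lemma B.1 (Escape).** *Consider one rollout of a tame process. Let $\eta\le u<v\le\frac12$, and suppose no old state has $g<v$. Let $\tau^-$ be the first time at which $g(x_t)\le u$, and let $\tau^+$ be the first later time at which $g(x_t)\ge v$. On $\{\tau^-\le T\}$,*
$$\Pr(\tau^+\le T\mid\mathcal G_{\tau^-})\le e^{1/K}\,u/v .$$

*Proof.* Let $0=y_0<y_1<\dots<y_I=1$ be the values of $g$, and let $\rho:=(1-\xi)/(1+\xi)$. Define $F$ on $[0,1]$ by $F(0)=0$, with slope $\rho^i$ on $[y_i,y_{i+1}]$. Then $F$ is increasing and concave, and $\rho^Sy\le F(y)\le y$.

Consider a time $t$ with $\tau^-\le t<\tau^+$. The state $x_t$ is not old and is not in $B\setminus\{b\}$. Put $Z:=g(x_{t+1})-g(x_t)$.

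Suppose $x_t\ne b$ and $g(x_t)=y_i$. Under $P_{\rm u}$, the positive and negative parts of $Z$ have a common mean $\bar z$. If $i=0$, then $\bar z=0$ and $g$ does not move. If $i\ge1$, the increment of $F\circ g$ is at most $\rho^iZ^+-\rho^{i-1}Z^-$. Its conditional mean is therefore at most
$$\bar z\,\rho^{i-1}\big(\rho(1+\xi)-(1-\xi)\big)=0 .$$
If $x_t=b$, the mean increment is at most $(1+\xi)q_b\le2q_b$.

Optional stopping at $\min\{\tau^+,T\}$ now gives
$$\rho^Sv\,\Pr(\tau^+\le T\mid\mathcal G_{\tau^-})\le u+2q_bT .$$
By (3), the right side is at most $u\,e^{1/(2K)}$. Finally, $\rho^{-S}\le e^{3\xi S}=e^{1/(2K)}$. □

**Lemma B.2 (Gradual approach).** *Suppose the initial state is outside the basin of $b$. Let $E_b$ be the event that $b$ is visited and no rollout ends in its basin. For every tame process, $\Pr(E_b)\le\frac14$.*

*Proof.* Let $v_i$ be the minimum of $\frac12$ and of $\max\{g(x),\eta\}$ over the states $x$ that are old in rollout $i$. Define $v_{K+1}$ in the same way from all visited states. Put $X_i:=\ln(v_i/v_{i+1})\ge0$. Let $D_i$ be the event that rollout $i$ ends in the basin.

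Condition on the history before rollout $i$, and let $\alpha_i$ be the conditional probability of $D_i$. Take $0<y\le\ln(v_i/\eta)$; larger values of $X_i$ are impossible. Apply Lemma B.1 with $v=v_i$ and $u=v_ie^{-y}$. Since $v_i>\eta$, no old state has $g<v_i$.

The event $\{X_i\ge y\}$ equals $\{\tau^-\le\zeta\}$, which belongs to $\mathcal G_{\tau^-}$. If it occurs and $D_i$ does not, then $g(x_\zeta)\ge\frac12\ge v_i$, so $\tau^+\le T$. Hence
$$\Pr(X_i\ge y,\,D_i^c)\le e^{1/K-y}\Pr(X_i\ge y)\le e^{1/K-y}\big(\Pr(X_i\ge y,\,D_i^c)+\alpha_i\big).$$
For $y>1/K$, the left side is therefore at most $\alpha_i/(e^{y-1/K}-1)$. Use this bound for $y\ge2/K$, and the bound 1 for smaller $y$. Integrating gives
$$\mathbb E[X_i\mathbf 1_{D_i^c}]\le\frac2K+\alpha_i\ln\frac1{1-e^{-1/K}}\le\frac2K+\alpha_i\ln(K+1).$$

Multiply by the indicator that none of $D_1,\dots,D_{i-1}$ occurred. Then take expectations and sum over $i$.

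On the right, the terms $\alpha_i$ add up to $\Pr(\bigcup_iD_i)\le1-\Pr(E_b)$. On the left, the event $E_b$ has $v_1=\frac12$ and $v_{K+1}=\eta$, so $\sum_iX_i=\Lambda$ on it. Thus
$$\Lambda\Pr(E_b)\le2+\big(1-\Pr(E_b)\big)\ln(K+1).$$
This gives $\Pr(E_b)\le(2+\ln(K+1))/(\Lambda+\ln(K+1))=\frac14$. □

**Proposition B.3.** *A tame process visits every state with probability at most $\frac12$.*

*Proof.* Keep $2K$ centers whose basins avoid the initial state. At most $K$ of these basins contain the end of a rollout. So if every state is visited, at least $K$ of the events $E_b$ occur. Their expected number is at most $2K/4$. Apply Markov's inequality. □

*Proof of Theorem 3.5(a).* Extend each rollout to length $T$ by uniform actions. The process of a neutral learner is then tame. If some state is never visited, the output is uniform there. By (1), its error at that state is at least $\Delta(s)/2>\varepsilon$. Apply Proposition B.3. □

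*Proof of Theorem 3.5(b).* Draw all permutations $\phi_{x,w}$ independently and uniformly. We follow the first coordinate of the state. For the controller of a rollout, define
$$\bar\pi_t(a|z,x):=\frac1W\sum_{w=1}^W\pi_t\big(\phi_{x,w}^{-1}(a)\,\big|\,z,(x,w)\big).$$
Call the controller *balanced* if $|\bar\pi_t(a|z,x)-1/A|\le\xi/A$ for all $t<T$, all $z$ and $a$, and all $x$ that are not old. Define balance for the output policy in the same way, at the states $x$ never visited.

Given the history before a rollout, the permutations at unvisited $x$ are still independent and uniform. The $W$ summands are thus independent, lie in $[0,1]$, and have mean $1/A$. By Hoeffding's inequality and a union bound, the $K$ controllers and the output are all balanced, except with probability
$$4KT\,2^mSA\,e^{-2W\xi^2/A^2}\le\tfrac1{10}.$$

Now condition on the permutations. Replace the first unbalanced rollout, and all later ones, by empty rollouts extended by the uniform walk. Extend every other rollout to length $T$ with its own controller.

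Let $\mathcal G_t$ contain everything that happened before time $t$, together with $z_t$ and the first coordinate $x_t$. It does not contain the second coordinate $w_t$. The event $\{\zeta\ge t\}$ depends only on earlier decisions, so it lies in $\mathcal G_t$.

For $t\ge1$, the index $w_t$ is uniform and independent of $\mathcal G_t$. Hence $x_{t+1}$ has conditional law $\sum_a\bar\pi_t(a|z_t,x_t)P(\cdot|x_t,a)$. The modified process is therefore tame.

By Proposition B.3, with probability at least $\frac12-\frac1{10}$ some $x$ is never visited and the output is balanced. On that event, some copy $(x,w)$ gives its optimal action mass at most $(1+\xi)/A\le\frac23$. By (1), the error there exceeds $\varepsilon$.

The success probability, averaged over lifts, is thus at most $\frac35$. So it is at most $\frac35$ on some lift. □

## C PROOF OF THEOREM 3.3

We use one form of the Chernoff bound throughout. Consider a sequence of trials, in which it is decided before each trial whether it is *eligible*. Suppose each eligible trial succeeds with conditional probability at least $\lambda$. Then, for every integer $n$,
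$$\Pr(\text{at least $n$ eligible trials, and fewer than $\lambda n/2$ of them succeed})\le e^{-\lambda n/8}.\tag{4}$$
Indeed, the first $n$ eligible trials, completed by independent coins if necessary, dominate a binomial variable.

**Step 1: Accuracy.** Draw the successive costs and successors of each pair in advance. Apply Hoeffding's inequality to each of the $2^S$ subsets of states. With probability at least $1-\delta/4$, every row of $\hat P$ is within total variation distance $\kappa/(4\ell)$ of the true row.

Call a rollout *accurate* if this holds for the rows known at its start. Accuracy is determined before the rollout begins.

For the current known set $\mathcal K$, let $r(x,y)$ be the largest true probability, over all policies started at $x$, of visiting $y$ within $\ell$ steps with all earlier states in $\mathcal K$. In an accurate rollout, a coupling shows that replacing $P$ by $\hat P$ changes this probability by at most $\kappa/4$ for every policy. Therefore
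$$\hat\pi_y\text{ reaches $y$ from $x$ with probability at least }r(x,y)-\kappa/2.\tag{5}$$

**Step 2: Anchors.** Let $B$ attain $h_k$. For $b\in B$, choose a state $b^\dagger$ that maximizes $\sum_{t<d}P_{\rm u}^t(b,\cdot)$. The maximum is at least $d/S$. Call these states *anchors*; there are at most $k$ of them.

After its first $j$ steps, the uniform walk of a drift phase hits $B$ within $d$ more steps with probability at least $\frac12$, because $d\ge2h_k$. Starting at that hit, it spends an expected $d/S$ or more of the next $d$ times at anchors. The phase ends at a uniform time among $2d$ choices. So every cycle ends at an anchor with conditional probability at least $1/(4S)$.

Call a state *busy* in a rollout if at least $n_1$ cycles start there. Apply (4) to the first $8S^2n_1$ cycles. Except with probability $e^{-n_0/4}$, at least $Sn_1$ of them end at anchors. Then some anchor is busy.

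**Step 3: Busy states make their surroundings known.** Say that $x$ *feeds* $y$ if there are a state $x'$ and an integer $0\le i<j$ with
$$r(x,x')\ge\kappa\qquad\text{and}\qquad P_{\rm u}^i(x',y)\ge\kappa A^{-i}.$$
In an accurate rollout, a cycle started at such an $x$ plays a given pair $(y,a)$ with probability at least
$$\frac1S\cdot\frac\kappa2\cdot\kappa A^{-i}\cdot\frac1A\ \ge\ \beta .$$
This uses (5) and the fact that a drift phase has at least $j$ actions.

Apply (4) to each triple $(x,y,a)$, with $n=n_1$. Except with probability $S^2Ae^{-n_0/4}$, every state fed by a busy state is known after the rollout.

There are at most $S\ell+1$ exploration rollouts. Our choice of $n_0$ gives
$$(S\ell+1)(1+S^2A+S^3)\,e^{-n_0/4}\le\delta/4.\tag{6}$$
The term $S^3$ is reserved for Appendix D. So, with probability at least $1-\delta/2$, all rollouts are accurate and Steps 2 and 3 hold in every exploration rollout. We work on this event.

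**Step 4: Depth.** Let
$$\psi_t(x,\mathcal K):=\max_\pi\Pr{}^\pi_x\big(s_i\notin\mathcal K\text{ for some }i<t\big).$$
Then $\psi_0=0$, and $\psi_t$ does not increase as $\mathcal K$ grows. Suppose $x$ is busy in a rollout that enlarges the known set from $\mathcal K$ to $\mathcal K'$. We claim that, for $0\le t\le\ell$,
$$\psi_{t+j}(x,\mathcal K')\le\psi_t(x,\mathcal K)+(j+1)S\kappa.\tag{7}$$

Fix a policy. It leaves $\mathcal K$ before time $t$ with probability at most $\psi_t(x,\mathcal K)$. The probability that it does not, and that $r(x,s_t)<\kappa$, is at most $S\kappa$.

In the remaining case, $r(x,s_t)\ge\kappa$. A state $y\notin\mathcal K'$ is not fed by $x$, so $P_{\rm u}^i(s_t,y)<\kappa A^{-i}$ for all $i<j$. Any policy moves from $s_t$ to $y$ in exactly $i$ steps with probability at most $A^iP_{\rm u}^i(s_t,y)<\kappa$. Summing over $y$ and $i$ proves (7).

Among the $k\lfloor\ell/j\rfloor+1$ exploration rollouts, some anchor $x$ is busy at least $e_0:=\lfloor\ell/j\rfloor+1$ times. Apply (7) at these rollouts, with $t=0,j,\dots,(e_0-1)j$. The final known set then satisfies
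$$\psi_{e_0j}(x,\mathcal K)\le e_0(j+1)S\kappa\le2(2\ell+1)S\kappa<p .$$
Since $e_0j\ge\ell+1$, an unknown state would contradict Assumption 2.1. Hence all states are known before the last rollout.

**Step 5: Estimation.** Now $r(x,y)\ge p$ for all $x,y$. By (5), each cycle of the last rollout plays any given pair with probability at least $p/(2SA)$. By (4), every pair receives $n_2$ samples, except with probability $SAe^{-n_2/4}$.

We use Theorem 1 of Li et al. (2024). For given costs in $[0,1]$ and $\varepsilon',\delta'\in(0,1)$, their perturbed plug-in planner returns an $\varepsilon'$-optimal policy with probability at least $1-\delta'$. It requires
$$O\Big(\frac{1}{(1-\gamma)^3\varepsilon'^2}\ln\frac{SA}{(1-\gamma)\varepsilon'\delta'}\Big)$$
independent successors per pair.

Apply it with $\varepsilon'=\varepsilon/2$, $\delta'=\delta/8$ and the empirical costs $\hat c$. These costs are independent of the successors. Choose $n_2=\widetilde O((1-\gamma)^{-3}\varepsilon^{-2})$ large enough for the planner and for two further requirements:

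- $SAe^{-n_2/4}\le\delta/4$;
- $\|\hat c-c\|_\infty\le(1-\gamma)\varepsilon/4$ with probability at least $1-\delta/8$.

Replacing $c$ by $\hat c$ then changes every value by at most $\varepsilon/4$. So the output is $\varepsilon$-optimal, and the total failure probability is at most $\delta$.

**Sample count.** We have $n_0=\widetilde O(S^3\ell^4p^{-2})$ and $1/\beta=O(S^3\ell^2p^{-2}A^j)$. Hence $n_{\rm cyc}=\widetilde O(S^8\ell^6p^{-4}A^j)$. An exploration cycle has length $O(\ell+d)$. The last rollout has length $O(SA\ell n_2/p)$. □

## D PROOF OF THEOREM 4.3

For the first term of the minimum, apply Theorem 3.3 with $k=S$, $j=\ell+1$ and $d=1$. This uses two rollouts.

For the second term, we may assume $K\le S+1$. Take $j=d=1$, and put
$$\Gamma:=\lceil8/\beta\rceil,\qquad q:=\lfloor S/(K-1)\rfloor,\qquad n_{\rm cyc}:=S\,\Gamma^qn_1 .$$
We show that each exploration rollout makes at least $q+1$ new states known, or all the remaining ones. Since $(K-1)(q+1)\ge S$, Step 5 of Appendix C then applies. The sample bound follows from $q\le2S/K$ and $\Gamma=(SA\ell/p)^{O(1)}$.

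Fix a rollout with known set $\mathcal K$. Some state $x_0$ starts at least $\Gamma^qn_1$ cycles. For a set $X$ of states, let
$$Z(X):=\{y\notin\mathcal K:\ r(x,y)\ge\kappa\text{ for some }x\in X\}.$$
Put $X_0:=\{x_0\}$. Obtain $X_{i+1}$ from $X_i$ by adding every $x'$ with $P(x'|y,a)\ge\kappa$ for some $y\in Z(X_i)$ and some $a$.

**The sets $Z(X_i)$ grow.** Suppose $X$ contains $x_0$ and every $x'$ with $P(x'|y,a)\ge\kappa$ for some $y\in Z(X)$ and some $a$. We claim that $Z(X)=\mathcal S\setminus\mathcal K$.

Run any policy from $x_0$ for $\ell$ steps, and consider two events.

- A step goes from $Z(X)$ to a state outside $X$. This has probability at most $\ell S\kappa$.
- At some time the state is in $X$, and the first unknown state visited from then on lies outside $Z(X)$. By the definition of $r$, this has probability at most $(\ell+1)S\kappa$.

If neither event occurs, induction along the path shows that every unknown state visited lies in $Z(X)$. Since $(2\ell+1)S\kappa<p$, Assumption 2.1 proves the claim.

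The claim applies to $X_0$ if $Z(X_0)$ is empty, and to $X_{i+1}$ if $Z(X_{i+1})=Z(X_i)$. Therefore $|Z(X_q)|\ge\min\{q+1,|\mathcal S\setminus\mathcal K|\}$.

**All states of $X_q$ are busy.** Suppose $r(x,y)\ge\kappa$ and $P(x'|y,a)\ge\kappa$. In an accurate rollout, a cycle started at $x$ ends at $x'$ with probability at least
$$\frac1S\cdot\frac\kappa2\cdot\frac12\cdot\frac1A\cdot\kappa=\frac\beta2\ge\frac4\Gamma .$$
Apply (4) to each such pair $(x,x')$ and each $1\le i\le q$. If $x$ starts $\Gamma^in_1$ cycles, then at least $2\Gamma^{i-1}n_1$ cycles end at $x'$. Hence $x'$ starts at least $\Gamma^{i-1}n_1$ cycles.

These are at most $S^3$ events, each failing with probability at most $e^{-n_0/4}$. They are covered by (6).

By induction, every state of $X_i$ starts at least $\Gamma^{q-i}n_1$ cycles. So every state of $X_q$ is busy, and Step 3 of Appendix C makes $Z(X_q)$ known. □

## E PROOF OF THEOREM 4.2

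Draw the right actions independently and uniformly. Fix the learner's randomness in advance, so that each controller is deterministic.

The visited states of each lock form a prefix of it. Given the history, the right actions at unvisited states remain independent and uniform. Call a lock *closed* in a rollout if it has at least $j$ unvisited states when the rollout begins.

Consider a closed lock, and let $x_1,\dots,x_j$ be its first $j$ unvisited states. Fix a time $t<T$ and a memory value $z$. Start the controller at $x_1$ at time $t$ with memory $z$, and feed it the observations of $j$ successive right actions. It prescribes a sequence of $j$ actions that does not depend on the unknown labels. This sequence is correct with probability $A^{-j}$.

Take a union bound over rollouts, locks, times and memory values. With probability at least $1-KkT2^mA^{-j}$, none of these sequences is correct. We work on this event.

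A rollout begins at a visited state. To pass $x_j$, it must therefore play the right actions at $x_1,\dots,x_j$ in consecutive steps, and this never happens. So a rollout that is in a closed lock stays there until it ends, and it visits at most $j$ new states of that lock.

Over all rollouts, at most $Kj\le kL/2$ new states are thus visited in closed locks. A lock stops being closed only after more than $L-j\ge L/2$ of its states have been visited. Hence some lock still has $j$ unvisited states at the end.

By (1) and $\varepsilon<\frac12$, success requires mass above $\frac12$ on the right action at each of these $j$ states. Given the history, this has probability at most $A^{-j}$. Therefore
$$\tfrac23\le(KkT2^m+1)\,A^{-j}.$$
Since $A^{-j}\le\frac12$, we must have $T\ge1$. The right side is then at most $2KkT2^mA^{-j}$, which gives $T\ge A^j/(3Kk2^m)$. □
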